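\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\head}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\thm}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Basins of a strongly coupled complex quadratic integrate-and-fire array:\\ periodic motion, solitary states and circles on a convex polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complex quadratic integrate-and-fire neurons coupled through their mean have been seen to settle into periodic motion. We ask which initial states do so. For $N\ge3$ identical oscillatory units with restoring coupling there is a continuum of periodic orbits, and there are also $N$ stationary solitary states that become stable at an explicit threshold. Any $N$ distinct initial values define a convex polyhedron on which the array moves as a single particle, along a circle if the coupling is infinite. We prove that at all sufficiently large finite couplings the array tends to periodic motion if this circle bounds a disk without vertices, and to a solitary state if it can be contracted onto one vertex by an explicit rule. Among states with distinct units whose mean is the reference point of the coupling, these conditions describe exactly the strong-coupling limits of the basins. For $N=3,4$, and for small circles at any $N$, every other such state is a limit of states that blow up in finite time.
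\end{abstract}

\maketitle

Identical units that obey a common Riccati equation move by M\"obius transformations. For phase oscillators this is the theory of Watanabe and Strogatz~\cite{WS,MMS}. Cestnik and Martens~\cite{CM} developed it for arbitrary complex arrays, in which $N-3$ cross-ratios are conserved and three complex variables $Q,y,s$ remain (see also~\cite{Lohe}). Later work has enlarged the class of reducible units~\cite{MD,Tokunaga} and treated infinite heterogeneous ensembles~\cite{PC}. The three remaining equations are still nonlinear, however, and contain all $N$ initial values as parameters. The reduction therefore does not tell us where a given array ends up. The attractors of identical phase oscillators were classified in~\cite{EM}, but we know of no description of the basins of a finite complex array.

This Letter takes up that question for the complex quadratic integrate-and-fire (QIF) model, Example (II) of~\cite{CM}:
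\begin{equation}
\dot x_j=x_j^2+I_0-K(Z_1-x_0),\qquad Z_1=\frac1N\sum_{k=1}^N x_k,\qquad x_0=\ii\sqrt{I_0}.
\label{model}
\end{equation}
Throughout, $N\ge3$, $I_0>0$ and $K>0$ (in~\cite{CM}, $\epsilon=-K$). We write
\[
\omega=2\sqrt{I_0},\qquad T=2\pi/\omega,\qquad \beta=1-2/N .
\]
The simulation in~\cite{CM} ends in periodic motion. We show that this is one of several outcomes, and that at strong coupling a geometric test on the initial values predicts it. All proofs are in the Supplemental Material below.

\head{Two ways to settle.}
We begin with local statements that hold at every coupling strength. Linear stability means that all eigenvalues have negative real part.

\thm{Theorem 1.}
(a) No nonconstant periodic orbit of~\eqref{model} is isolated. Every solution that starts close enough to the synchronous state $x_j=x_0$ converges exponentially to a solution of the form
\begin{equation}
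x_j(t)=x_0+\sum_{k\ge1}a_{jk}\,e^{\ii k\omega t}.
\label{onesided}
\end{equation}
Near synchrony these solutions fill a manifold of complex dimension $N-1$.

(b) The equation $r^2+I_0=K(\beta r-x_0)$ has exactly one root with $\re r<0$. It gives $N$ equilibria, the $j$th with $x_j=-r$ and all other units at $r$. They are linearly stable if and only if $K>K_c$, where
\begin{equation}
K_c^2=4I_0\,\frac{q^2(q^2-1)}{1-\beta^2q^2},\qquad \beta(1-\beta^2)q^3+3\beta^2q^2=3,\quad q>0 .
\label{Kc}
\end{equation}
No other equilibrium is linearly stable.

\medskip
We call solutions of the form~\eqref{onesided} {\it one-sided}. They repeat after the period $T$ of a free unit, whatever the coupling. Following~\cite{MPR}, we call the equilibria in (b) {\it solitary states}. The absence of isolated cycles is a familiar property of holomorphic flows (cf.~\cite{Lee}). It implies that the orbit described in~\cite{CM} as a limit cycle belongs to a continuum.

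\head{Choosing a flat coordinate.}
Let $u_j=x_j-Z_1$, and suppose that the initial deviations $\xi_j=u_j(0)$ are distinct. Measure lengths on the Riemann sphere by $|dz|$, where
\begin{equation}
dz=\frac{dw}{\prod_{k=1}^N(w-\xi_k)^{2/N}} .
\label{metric}
\end{equation}
This metric is flat, also at $w=\infty$, except for a cone point of angle $2\pi\beta$ at each $\xi_k$. By Alexandrov's theorem, a flat sphere with finitely many cone angles below $2\pi$ is the surface of a convex polyhedron, possibly a doubly covered polygon~\cite{Alexandrov,Thurston}. We call this surface $\Pi$. It has one vertex for each unit, and the conserved cross-ratios fix its shape.

The M\"obius map $\xi_j\mapsto x_j(t)$ has a pole $w(t)$, equal to $-1/s$ in the variables of~\cite{CM}. We regard it as a particle on $\Pi$. It starts at $w=\infty$ with unit speed, and for every $K$
\begin{equation}
\ddot z=2Z_1\dot z,\qquad u_j=\dot w\Big(\frac1{\xi_j-w}-\frac1N\sum_k\frac1{\xi_k-w}\Big).
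\label{particle}
\end{equation}
The real part of the mean field changes the speed of the particle, and the imaginary part steers it. Unit $j$ spikes when the particle passes close to vertex $j$.

Infinite coupling holds the mean at $Z_1=x_0$, so that $\ddot z=\ii\omega\dot z$. This is the motion of a charge in a uniform magnetic field, and we call its path the {\it Larmor orbit} of $\xi$. Unrolled into the plane it is a circle $z=z_c+\rho e^{\ii\omega t}$ of radius $|\rho|=1/\omega$. On $\Pi$ it need not close after one turn.

\head{Basins at strong coupling.}
Two kinds of Larmor orbit matter.

{\it (I) Empty:} the closed disk bounded by the circle can be laid on $\Pi$ without touching a vertex. Precisely, the orbit extends to a local isometry of the disk, so overlaps are allowed.

{\it (II) Pinned to vertex $j$:} the orbit is the member $\lambda=1$ of a continuous family of paths that avoid all vertices, shrink onto vertex $j$ as $\lambda\to0$, and unroll as
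\begin{equation}
z=\lambda^2z_c+\lambda\rho\,e^{\ii\omega t},\qquad 0<\lambda\le1,\quad t\in\mathbb R,
\label{shrink}
\end{equation}
with the vertex at $z=0$.

Let $\ell$ be the length of the shortest straight segment on $\Pi$ from a vertex to a vertex, possibly the same one. We call the circle {\it small} if its diameter is less than $\ell$.

\thm{Theorem 2.}
Fix $N\ge3$, $I_0>0$ and distinct $\xi_1,\dots,\xi_N$ with zero sum.

(a) Suppose that the Larmor orbit is empty. For each $m_0\in\C$ there are a neighborhood of the state $x_j=x_0+m_0+\xi_j$ and a number $K_0$ such that, for all $K\ge K_0$, every solution starting in this neighborhood converges exponentially to a one-sided solution. If instead the orbit is pinned to vertex $j$, the same holds with the $j$th solitary state as the limit.

(b) Conversely, suppose that a fixed neighborhood of the state $x_j=x_0+\xi_j$ lies, for arbitrarily large values of $K$, in the basin of the one-sided solutions. Then the Larmor orbit is empty. If it lies in the basin of the $j$th solitary state, the orbit is pinned to vertex $j$.

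(c) Suppose that $N\le4$ or that the circle is small, and that the orbit is neither empty nor pinned. Then every neighborhood of the state $x_j=x_0+\xi_j$ contains, for all sufficiently large $K$, states that blow up in finite time. For the solution starting at that state itself, $\sup_t\max_j|x_j(t)|\to\infty$ as $K\to\infty$.

\medskip
The mechanism is a friction exerted by the vertices. At large $K$ the mean field deviates from $x_0$ by about $V/K$, where $V=\frac1N\sum u_j^2$ has a double pole at each vertex. Over an empty circle $V$ averages to zero by Cauchy's theorem, and the motion persists. Around one vertex the average is a residue. It contracts the circle according to~\eqref{shrink}, with
\begin{equation}
\lambda=e^{-\gamma t/K},\qquad \gamma=\frac{8I_0(N-1)}{(N-2)^2},
\label{gamma}
\end{equation}
to leading order. The particle spirals into the vertex, and the corresponding unit is left alone while all the others merge.

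\head{Examples.}
The first example uses Theorem 1, and the other two carry out the test of Theorem 2.

\head{Example (I): eight units.}
For $N=8$ and $I_0=1$, Eq.~\eqref{Kc} gives $K_c\approx3.67$. The value $K=5$ simulated in~\cite{CM} lies above this threshold. The periodic motion seen there thus coexists with eight stable equilibria, each with seven units at $r\approx-0.139+1.241\,\ii$ and one at $-r$. For $N\to\infty$ the threshold tends to $\sqrt{8I_0}$.

\head{Example (II): a bounded cloud of any size $N$.}
Let $a=\max_j|\xi_j|$. Since $\sum\xi_k=0$, the inequality of arithmetic and geometric means gives $\prod|w-\xi_k|^{2/N}\le|w|^2+a^2$. Every vertex is therefore at distance at least $\int_a^\infty dr/(r^2+a^2)=\pi/(4a)$ from the starting point. The circle has diameter $1/\sqrt{I_0}$, so it is empty whenever $a<\frac\pi4\sqrt{I_0}$.

\head{Example (III): three units on an equilateral triangle.}
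Take $\xi_j=-\ii a\,e^{2\pi\ii(j-1)/3}$ with $a>0$. Then $\Pi$ is a doubly covered equilateral triangle of circumradius $\varrho=c/a$, where $c=\int_0^1(1-s^3)^{-2/3}ds\approx1.767$. Unroll it so that the particle starts at $0$ with velocity $1$. The vertices form the lattice $\varrho\,[\ii+\sqrt3(\mathbb Z+e^{\ii\pi/3}\mathbb Z)]$, and the circle has radius $R=1/\omega$ and center $\ii R$.

A lattice point $P$ is enclosed when $|P|^2<2R\im P$. The first to enter is vertex $1$, at $P=\ii\varrho$, when $R=\varrho/2$. The next are $P=\varrho(\pm\sqrt3+5\ii)/2$, when $R=7\varrho/5$. Between these values the orbit is pinned. Indeed, for $R\le\varrho$ the circles~\eqref{shrink} stay within distance $\varrho$ of the vertex, and for $R\ge\varrho$ they stay in the original disk because $2|z_c|=2(R-\varrho)\le R$. At strong coupling there are thus three regimes:
\[
\begin{array}{ll}
a<c\sqrt{I_0}: & \text{periodic motion},\\[2pt]
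c\sqrt{I_0}<a<\tfrac{14}5c\sqrt{I_0}: & \text{unit 1 becomes solitary},\\[2pt]
a>\tfrac{14}5c\sqrt{I_0}: & \text{a limit of states that blow up}.
\end{array}
\]

\head{Discussion.}
Flat geometry has been found behind complex differential equations before. Homogeneous systems of two equations correspond to billiards and related geodesic flows~\cite{Valdez,AT,Leyvraz}. Calogero's substitution turns a linear term into motion on a circle in complex time~\cite{Calogero}. Grinevich and Santini~\cite{GS} read such motion as magnetic motion on a polyhedron, and distinguished small circles with no branch point from those with one. In our case the substitution turns the $K=\infty$ array into the eigenvalue system of the restricted Euler equation~\cite{LT}, up to sign. Equations~\eqref{metric} and~\eqref{particle} adapt these ideas to the array. Other systems that approach a common period were constructed in~\cite{CG}.

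The new part is the passage to finite coupling. There the array is dissipative, we have no solution by quadratures, and a small drift acts for an infinite time. Theorem 2 shows that the polyhedron still governs the outcome. Two features of the complex model make this possible. Analytic continuation carries exact periodicity from a neighborhood of synchrony to every empty circle. And since the particle omits at least three points of the sphere, Montel's theorem turns the absence of blow-up into uniform bounds, as it does in the theory of Julia sets.

Three questions remain open. (A) For $N\ge5$ and large circles, parts (a) and (b) still hold, but we have not excluded further open regions free of blow-up, with other long-time behavior. (B) Part (c) does not say that typical states blow up, nor where they go after their large excursions. (C) We give no numerical bound on $K_0$, so Theorem 2 makes no prediction at a particular value such as $K=5$.

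\section*{Supplemental Material}

Put $H=\{u\in\C^N:\sum u_j=0\}$, $V(u)=\frac1N\sum u_j^2$, $F_j(u)=u_j^2-V(u)$ and $m=Z_1-x_0$. Then~\eqref{model} reads
\begin{equation}
\dot u=(\ii\omega+2m)u+F(u),\qquad \dot m=(\ii\omega-K)m+m^2+V(u).
\tag{S1}\label{um}
\end{equation}
Let $\phi_t$ be the flow on $H$ of $f(u)=\ii\omega u+F(u)$, the system at infinite coupling.

We use two classical facts about holomorphic vector fields~\cite{IY}. The unstable manifold of a hyperbolic equilibrium is holomorphic. By Poincar\'e's theorem, the field is holomorphically linearizable near an equilibrium if the convex hull of the eigenvalues omits $0$ and no eigenvalue is a sum of two or more eigenvalues, repetitions allowed.

\subsection*{1. Proof of Theorem 1}

(a) If $x(t)$ is a nonconstant periodic solution, so is $x(t+\ii\sigma)$ for small real $\sigma$. These orbits are distinct, because $\ii\dot x$ is not a real multiple of $\dot x$.

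At $u=0$, $m=0$ the linear part of~\eqref{um} is $\ii\omega$ on $H$ and $\ii\omega-K$ on the $m$ axis. Every eigenvalue has imaginary part $\omega$, so Poincar\'e's theorem applies. The eigenspace $H$ becomes an exponentially attracting invariant manifold, a graph over a neighborhood of $0$ in $H$. Solutions on it are convergent power series in $e^{\ii\omega t}$.

(b) Rescale so that $I_0=1$. At an equilibrium all units lie at $\pm r$ for some $r$, and a value $x$ shared by two units contributes the eigenvalue $2x$. The synchronous equilibria are $x=\ii$ and $x=K-\ii$, and neither has $\re x<0$. Linear stability therefore requires $N-1$ units at a point $r$ with $\re r<0$, and one unit at $-r$.

With $q=\im r$, the equation $r^2-K\beta r+1+\ii K=0$ is equivalent to
\[
\re r=-\frac{K(1-\beta q)}{2q},\qquad K^2(1-\beta^2q^2)=4q^2(q^2-1).
\]
Thus $1<|q|<1/\beta$. The two roots have opposite $q$, and $\re r<0$ exactly for $q>0$. As $q$ runs from $1$ to $1/\beta$, $K$ increases from $0$ to $\infty$.

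Besides $2r$, the eigenvalues are the roots of $\Lambda^2+K\Lambda+D$, where $D=2r(K\beta-2r)$. Both have negative real part if and only if $K^2\re D>(\im D)^2$. The relations above give
\[
\re D=4\,\frac{1+\beta q^3}{1+\beta q},\qquad \im D=2K(2-\beta q),
\]
so the condition becomes $\beta(1-\beta^2)q^3+3\beta^2q^2>3$. The left side increases with $q$, is below $3$ at $q=1$, and is above $3$ at $q=1/\beta$. \done

\subsection*{2. The particle}

Let $\Pi^\circ$ be $\Pi$ without its vertices, and let $\cM\subset H$ consist of the M\"obius images of $\xi$ that lie in $H$. The one-forms
\[
\alpha_k=\Big(\frac1{\xi_k-w}-\frac1N\sum_l\frac1{\xi_l-w}\Big)dw
\]
are holomorphic on $\Pi^\circ$, including $w=\infty$. For a nonzero tangent vector $\dot w$ of $\Pi^\circ$, put $\Phi(\dot w)=(\alpha_k(\dot w))_k$. To vertex $j$ we attach the vector $\chi\in H$ with
\[
\chi_j=-\frac{N-1}{N-2},\qquad \chi_k=\frac1{N-2}\quad(k\ne j).
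\]
It satisfies $F(\chi)=-\chi$ and $V(\chi)=A:=(N-1)/(N-2)^2$.

\thm{Lemma 1.}
The map $\Phi$ is a biholomorphism onto $\cM$. For analytic $g(t)$, in real or complex time, the solutions of $\dot u=gu+F(u)$ that start in $\cM$ are the curves $\Phi(\dot w)$ with $\ddot z=g\dot z$. Near vertex $j$, with $z=0$ at the vertex,
\begin{equation}
\Phi(\dot w)=\frac{\dot z}{z}\,\big[\chi+O(|z|^{1/\beta})\big].
\tag{S2}\label{pole}
\end{equation}
On all of $\Pi^\circ$, up to constant factors that depend only on $\Pi$,
\begin{equation}
\|\Phi(\dot w)\|\asymp|\dot z|/\operatorname{dist}(w,\text{vertices}).
\tag{S3}\label{size}
\end{equation}

{\it Proof.} A M\"obius map with finite pole $w$ has the form $\xi\mapsto C+\nu/(\xi-w)$. Zero mean forces $C=-\frac1N\sum\nu/(\xi_k-w)$, so the image is $\Phi(\nu\partial_w)$. In the chart $s=-1/w$, $\Phi(-y\partial_s)$ is $y\xi_k/(1+s\xi_k)$ minus its mean, which covers the pole at infinity. Three images determine a M\"obius map holomorphically, so $\Phi$ is biholomorphic.

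With $\nu=\dot w$, the equation $\ddot z=g\dot z$ reads $\dot\nu=(g+2C)\nu$. Differentiating $u_k=C+\nu/(\xi_k-w)$ then gives $\dot u_k-gu_k-u_k^2=\dot C-gC-C^2$. This does not depend on $k$, so it equals its mean $-V$. The particle is at $w=\infty$ only at isolated times, and there the equation holds by continuity.

At vertex $j$, $z^{1/\beta}$ is a holomorphic coordinate and $\alpha_k$ has a simple pole with residue $\beta\chi_k$. This gives~\eqref{pole}, and~\eqref{size} follows by compactness. The motion can end only at a vertex, where $u$ diverges. By uniqueness we have found all solutions starting in $\cM$. \done

\medskip
Taking $g=2Z_1$ gives~\eqref{particle}. We regard the Larmor radius $R=|\dot z|/\omega$ as a function on $\cM$. It is conserved by $\phi_t$ and satisfies $R(cu)=|c|R(u)$. By~\eqref{size}, the sets $\{R\ge\delta,\ \|u\|\le L\}$ with $\delta>0$ are compact in $\cM$.

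\subsection*{3. One period at large coupling}

Put $T_*=(N-2)T$. Let $G\subset H$ be the open set on which $\phi_t$ exists for $0\le t\le T_*$. Call a connected component $\Omega$ of $G$ {\it periodic} if $\phi_{T_*}$ is the identity on it. By the identity theorem it suffices to check this on an open subset. On a periodic component we define the holomorphic averages
\[
\overline V(u)=\frac1{T_*}\int_0^{T_*}V(\phi_tu)\,dt,\qquad
Y(u)=\frac2{T_*}\int_0^{T_*}V(\phi_tu)\,[D\phi_t(u)]^{-1}\phi_tu\,dt .
\]
Both $\phi_t$ and scalar multiplication preserve $\cM$. So the vector field $Y$ is tangent to $\cM$, and along its orbits
\begin{equation}
(\log R)'=2\re\overline V .
\tag{S4}\label{radius}
\end{equation}

\thm{Lemma 2.}
Let $|m(0)|\le M$ and $K\to\infty$.

(i) On any interval $[0,t_1]$ on which $\|u\|\le L$, we have $|m(t)|\le|m(0)|e^{-Kt/2}+O(1/K)$, uniformly in $t_1$.

(ii) If $u(0)$ ranges over a compact set on which $\phi_t$ exists up to a fixed time $t_1$, then $u(t)=\phi_t(u(0))+O(1/K)$ on $[0,t_1]$.

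(iii) On compact subsets of a periodic component, in the variables $\tilde u=e^{2m/K}u$ and $m$, the time-$T_*$ map of~\eqref{um} is
\begin{equation}
\tilde u\mapsto\tilde u+\frac{T_*}K\,Y(\tilde u)+O(K^{-2}),\qquad m\mapsto O(K^{-1}).
\tag{S5}\label{strobe}
\end{equation}
The first derivatives of the errors obey the same bounds.

{\it Proof.} While $\|u\|\le L$ and $|m|\le M+1$, we have $\frac{d}{dt}|m|\le-\frac K2|m|+\text{const}$. This gives (i). On bounded intervals it follows that $\int|m|\,dt=O(1/K)$, and Gronwall's inequality gives (ii).

In the equation for $\tilde u$ the term $2mu$ cancels:
\[
\dot{\tilde u}=e^{2m/K}f(u)+\frac2K\big(\ii\omega m+m^2+V(u)\big)\tilde u=f(\tilde u)+\frac2KV(\tilde u)\,\tilde u+O(|m|/K).
\]
The last term integrates to $O(K^{-2})$. Variation of constants, with $D\phi_{T_*}$ the identity, gives~\eqref{strobe}. The errors are holomorphic, so Cauchy's estimates on a slightly larger compact set bound their derivatives. \done

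\medskip
The map~\eqref{strobe} is an Euler scheme for $Y$ with step $T_*/K$. Its iterates therefore follow any compact piece of a $Y$-orbit in $\Omega$ with error $O(1/K)$.

\subsection*{4. Empty and pinned orbits}

Calogero's substitution~\cite{Calogero}
\begin{equation}
u(t)=e^{\ii\omega t}U(\tau),\qquad \tau=e^{\ii\omega t}/(\ii\omega),
\tag{S6}\label{trick}
\end{equation}
turns $\dot u=f(u)$ into $U'=F(U)$. Let $\cE$ be the set of $u\in H$ for which $\phi_tu$ is $T$-periodic and contains only the harmonics $e^{\ii k\omega t}$ with $k\ge1$.

\thm{Lemma 3.}
The set $\cE$ is a periodic component of $G$, and $\overline V=0$ on it. A point of $\cM$ lies in $\cE$ if and only if its Larmor orbit is empty.

{\it Proof.} By~\eqref{trick}, $u\in\cE$ exactly when $U$ extends to a holomorphic solution near the closed disk $|\tau|\le1/\omega$. This is an open condition. The solutions $\lambda U(\lambda\tau)$ with $0\le\lambda\le1$ connect each point of $\cE$ to $0$. Periodicity and the vanishing of Fourier coefficients are closed conditions in $G$. Hence $\cE$ is a component. On it $V$ has only positive harmonics, so $\overline V=0$.

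By Lemma 1 with $g=0$, a solution $U$ on the disk with values in $\cM$ is the same as a map of the disk into $\Pi^\circ$ for which $z$ is a nonconstant affine function of $\tau$. This is the definition of an empty orbit. \done

\thm{Lemma 4.}
The equilibrium $u^*=\ii\omega\chi$ of $f$ attached to vertex $j$ lies in a periodic component $\Omega_j$, on which $\overline V=-A\omega^2$. There are holomorphic coordinates $(p,\eta)\in\C^{N-2}\times\C$ centered at $u^*$ in which
\begin{equation}
Y=-\gamma\,(p/\beta,\ \eta),\qquad\gamma=2A\omega^2 .
\tag{S7}\label{drift}
\end{equation}
Let $\cS_j\subset\Omega_j$ be the basin of $u^*$ under $Y$, an open set. A point of $\cM$ lies in $\cS_j$ if and only if its Larmor orbit is pinned to vertex $j$.

{\it Proof. Coordinates.} At $W=\chi$ the field $W+F(W)$ vanishes. Its linear part is $-1$ on $\chi$ and $1/\beta$ on $\{p\in H:p_j=0\}$. By Poincar\'e's theorem on the unstable manifold, there is a holomorphic germ $h(p)=\chi+p+O(|p|^2)$ with $Dh(p)\,p/\beta=h+F(h)$. Hence
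\[
U_p(z)=z^{-1}h(z^{1/\beta}p)
\]
solves $U'=F(U)$. Define coordinates by $u=\ii\omega\,U_p(1+\eta)$. Their differential at the origin, $(p,\eta)\mapsto\ii\omega(p-\eta\chi)$, is invertible.

With $z=\eta+e^{\ii\omega t}$, the curve $\dot z\,U_p(z)$ solves $\dot u=f(u)$. It follows that
\[
\phi_t(p,\eta)=(e^{\ii\omega t/\beta}p,\ e^{-\ii\omega t}\eta).
\]
Since $\omega T_*/\beta=2\pi N$, the component $\Omega_j$ is periodic.

{\it Averages.} In these coordinates the radial field $u$ has components $(p/\beta,\,-1-\eta)$, and
\[
V=-\omega^2\sum_{k\ge0}A_k(p)\,(1+\eta)^{k/\beta-2},
\]
where $A_k$ is homogeneous of degree $k$ and $A_0=A$. So the $p$ component of $Y$ is $2\overline Vp/\beta$. The $\eta$ component is the part of $-2(1+\eta)V$ that oscillates with frequency $-\omega$ under $\phi_t$.

The monomial $A_k(p)\eta^l$ has frequency $(k/\beta-l)\omega$. A term with $k\ge1$ can thus contribute only if $k/\beta$ is an integer, which is then at least $2$. In that case $(1+\eta)^{k/\beta-2}$ and $(1+\eta)^{k/\beta-1}$ are polynomials of degree less than $k/\beta$, and all their frequencies are positive. Only $k=0$ remains, and it gives $\overline V=-A\omega^2$ and~\eqref{drift}. The value of $\overline V$ extends to $\Omega_j$ by the identity theorem.

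{\it Geometry.} Take a point of $\cM$ near $u^*$. By Lemma 1 and~\eqref{pole}, the argument of $U_p$ is, up to a constant factor, the flat coordinate centered at vertex $j$. The flow of $Y$ for time $\theta$ sends $(p,\eta)$ to $(\lambda^{1/\beta}p,\lambda\eta)$, where $\lambda=e^{-\gamma\theta}$. This is the state $\dot z\,U_p(z)$ at $t=0$ on the circle $z=\lambda^2\eta+\lambda e^{\ii\omega t}$. So near $u^*$ the flow of $Y$ is the contraction~\eqref{shrink}.

Suppose that an orbit is pinned. The initial states $u_\lambda$ of the paths~\eqref{shrink} form a real-analytic curve in $G$, which tends to $u^*$ by~\eqref{pole}. This curve lies in $\Omega_j$ and satisfies $-\gamma\lambda\,du_\lambda/d\lambda=Y(u_\lambda)$ for small $\lambda$, hence for all $\lambda$. So $u_1\in\cS_j$.

Conversely, let $u\in\cS_j\cap\cM$. Its $Y$-orbit stays in $\cM$, since by~\eqref{radius} $R$ cannot vanish in finite time. All its points have periodic Larmor orbits, which therefore avoid the vertices. The values of $z$ and $\dot z$, continued along the $Y$-orbit, are real-analytic in $\lambda$. They agree with~\eqref{shrink} for small $\lambda$, hence for all $\lambda\in(0,1]$. \done

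\thm{Lemma 5.}
(i) If $2R<\ell$, the Larmor orbit is empty, is pinned, or hits a vertex within one turn.

(ii) If $N\le4$, every component $\Omega\ne\cE$ of $G$ is periodic, and $\overline V$ is a negative constant on it.

{\it Proof.} (i) Follow on $\Pi$ all straight segments that leave the starting point and lie in the closed unrolled disk. If none meets a vertex, the orbit is empty. Otherwise one of them ends at a vertex, where we put $z=0$. Then $|z_c|\le R$, and the circles~\eqref{shrink} lie in $|z|\le2R<\ell$. The cone $0<|z|<\ell$ maps into $\Pi^\circ$ by a local isometry. If $|z_c|=R$, the orbit hits the vertex. If $|z_c|<R$, none of the circles meets $z=0$, and the orbit is pinned.

(ii) For $N=4$, \eqref{metric} is an elliptic differential. For $N=3$ it is, after a M\"obius change of $w$, the Schwarz--Christoffel differential of an equilateral triangle. In both cases $w$ is an elliptic function of $z$. So for any state with distinct entries, $U(\tau)$ is meromorphic in the plane, and~\eqref{trick} is $T$-periodic if it meets no pole. Since $1/\beta\ge2$, Eq.~\eqref{pole} gives $V(U)=A(\tau-\tau_0)^{-2}+O(1)$ at each pole $\tau_0$. If $n$ poles are enclosed, then
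\[
\overline V=\frac{\ii\omega}T\oint_{|\tau|=1/\omega}\tau\,V(U(\tau))\,d\tau=-nA\omega^2 .
\]
States with distinct entries are dense, so every component is periodic and $\overline V$ is constant on it. If $n=0$, the component is $\cE$. \done

\subsection*{5. Proof of Theorem 2(a)}

By Lemmas 3 and 4, it suffices to prove the following uniform statement.

\thm{Lemma 6.}
Let $C$ be a compact subset of $\cE$ or of $\cS_j$, and let $M>0$. For all large $K$, the solutions with $u(0)\in C$ and $|m(0)|\le M$ are bounded uniformly in $t\ge0$ and $K$. They converge exponentially to one-sided solutions in the first case, and to the $j$th solitary state in the second.

{\it Proof. Empty orbits.} Choose a connected open set $\cD$, relatively compact in $\cE$, that contains $C$ and $0$. Let $(P^u,P^m)$ be the time-$T_*$ map on $\cD\times\{|m|\le M\}$. By Lemma 2, $P^u-u$ and $P^m$ are $O(1/K)$, together with their first derivatives. So $P^m(u,\cdot)$ is a contraction. Its fixed point $\mu(u)$ is holomorphic on $\cD$, and $\mu$ and $D\mu$ are $O(1/K)$.

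Fix a large $K$. For $u$ near $0$, the point over $u$ of the manifold in Theorem 1(a) is fixed by the time-$T_*$ map, so it is $(u,\mu(u))$. Now consider, for $u\in\cD$, the solution starting at $(u,\mu(u))$. The difference $P^u(u,\mu(u))-u$ is holomorphic in $u$. So are the Fourier coefficients of this solution on $[0,T_*]$ at all frequencies other than $\omega,2\omega,\dots$. These functions vanish near $0$, hence on $\cD$. The entire graph of $\mu$ therefore consists of one-sided solutions.

Put $d=m-\mu(u)$. Since the graph is fixed pointwise, one iterate moves $u$ by $O(|d|/K)$ and replaces $d$ by $O(|d|/K)$. The iterates thus move $u$ by $O(1/K)$ in total, remain over $\cD$, and converge geometrically to a point of the graph. Lemma 2 bounds the solution between iterates.

{\it Pinned orbits.} Use the coordinates of Lemma 4 for $\tilde u$. Consider the box $|p|\le\delta$, $|\eta|\le\delta$, $|m|\le M$, with a small fixed $\delta$ and the norm $\max(|p|,|\eta|,|m|)$. By~\eqref{strobe} and~\eqref{drift}, for large $K$ the time-$T_*$ map sends the box into itself, with Lipschitz constant at most $1-\gamma T_*/K+O(K^{-2})<1$.

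As $K\to\infty$ we have $r\to x_0/\beta$, so the $j$th solitary state tends to $(u,m)=(u^*,0)$. It is therefore the unique fixed point in the box. The $Y$-orbits from $C$ reach $|p|,|\eta|<\delta/2$ within a common time. The iterates follow them with error $O(1/K)$, so they enter the box. \done

\subsection*{6. Proof of Theorem 2(b) and (c)}

For a sequence $K_n\to\infty$, let $(u_n,m_n)$ be the solution starting at $(\xi,0)$.

\thm{Lemma 7.}
Suppose that for $K=K_n$ no solution starting in a fixed neighborhood $B$ of $(\xi,0)$ blows up in forward time. Then, along a subsequence, $u_n(t)$ is bounded uniformly in $n$ and $t\ge0$.

{\it Proof. Step 1: a strip of analyticity.} In imaginary time the term $-Km$ only rotates $m$ and does not change $|m|$. So there is $\sigma_0>0$, independent of $n$, such that the solution exists and lies in $B$ at the times $\ii\sigma$ with $|\sigma|\le\sigma_0$. Flowing forward from these points extends it holomorphically to the half-strip $\re t>0$, $|\im t|<\sigma_0$. The particle $w_n(t)$ maps this half-strip into $\Pi^\circ$. We decrease $\sigma_0$ so that also $\|u_n(t)\|\le\|\xi\|+1$ for $0\le t\le\sigma_0$.

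{\it Step 2: a bound while $R$ is not small.} Fix $\delta>0$ with $2\delta<1/\omega$ and $4\delta<\ell$. We claim that there is $L$ such that, for large $n$, $\|u_n\|<L$ as long as $R(u_n)$ has stayed at least $\delta$.

Suppose this fails for some $L>\|\xi\|+1$. Let $t_n>\sigma_0$ be the first time at which $\|u_n\|=L$. Along a subsequence, $u_n(t_n)\to\hat u\in\cM$. By Lemma 2, $u_n(t_n+t)\to\phi_t\hat u$ for small real $t\ge0$.

The maps $w_n(t_n+t)$ on the disk $|t|<\sigma_0$ omit $N\ge3$ fixed points of the sphere. By Montel's theorem a subsequence converges. The limit continues the Larmor orbit of $\hat u$, so it is not constant, and by Hurwitz's theorem it omits the vertices too. Throughout the disk it satisfies
\[
z(t)=z(0)+\dot z(0)\,\frac{e^{\ii\omega t}-1}{\ii\omega}.
\]
Hence no vertex lies within distance $c_0|\dot z(0)|$ of its starting point, where $c_0>0$ depends only on $\sigma_0$ and $\omega$. By~\eqref{size}, $L=\|\hat u\|$ is at most a constant depending only on $\Pi$ and $c_0$. Any larger $L$ proves the claim.

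{\it Step 3: small circles are captured.} If $R(u_n)$ never falls to $2\delta$ for infinitely many $n$, we are done. Otherwise let $t_n$ be the first time it does, and pass to a limit $u_n(t_n)\to\hat u\in\cM$. The flow $\phi_t$ conserves $R$, so Lemma 2 and Step 2 give $\|\phi_t\hat u\|\le L$ for as long as this solution exists. Its Larmor orbit therefore hits no vertex. By Lemma 5(i), $\hat u$ lies in $\cE$ or in some $\cS_k$. Lemma 6 then bounds $u_n$ after the time $t_n$. \done

\medskip
From now on we assume only that the $u_n$ are uniformly bounded. Then $m_n=O(1/K_n)$. The closures of the forward orbits $\{u_n(t):t\ge0\}$ are compact and connected. Along a subsequence they converge, in the Hausdorff metric, to a compact connected set $\cL$ that contains $\xi$. By Lemma 2(ii), $\cL$ is forward invariant under $\phi_t$, and so $\cL\subset G$. Being connected, {\it $\cL$ lies in a single component $\Omega$ of $G$}.

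\thm{Lemma 8.}
If $\Omega$ is periodic and $\overline V$ is a negative constant on it, then $\xi\in\cS_k$ for some $k$.

{\it Proof.} The iterates~\eqref{strobe} follow the $Y$-orbit of $\xi$. That orbit therefore stays in $\cL$ and exists for all positive times. By~\eqref{radius}, it stays in $\cM$ and its radius $R$ tends to zero. Once $2R<\ell$, Lemma 5(i) applies. The Larmor orbit hits no vertex, since the point lies in $G$. It is not empty, since $\overline V\ne0$. So the point lies in some $\cS_k$. Then $\Omega=\Omega_k$ and $\xi\in\cS_k$. \done

\head{Proof of (b).}
States in a basin do not blow up, so Lemma 7 applies.

Suppose that each $(u_n,m_n)$ converges to a one-sided solution. By Lemma 2, a subsequence of these periodic solutions converges, uniformly on $[0,T]$, to an orbit of $\phi_t$ in $\cL$. The limit is periodic and has only positive harmonics. So $\cL$ meets $\cE$. By Lemma 3, $\Omega=\cE$ and the Larmor orbit of $\xi$ is empty.

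Suppose instead that each $(u_n,m_n)$ converges to the $j$th solitary state. Then $u^*\in\cL$, so $\Omega=\Omega_j$. Lemmas 4 and 8 give $\xi\in\cS_k$ for some $k$, and Lemma 6 forces $k=j$. \done

\head{Proof of (c).}
If either conclusion fails, the $u_n$ are uniformly bounded along some sequence $K_n\to\infty$. For the first conclusion this is Lemma 7, and for the second it is immediate. Then $\xi\in\cL\subset\Omega$, so the Larmor orbit of $\xi$ hits no vertex. If the circle is small, the orbit is empty or pinned by Lemma 5(i). If $N\le4$, then either $\Omega=\cE$, or Lemmas 5(ii) and 8 show that the orbit is pinned. Each case contradicts the hypothesis. \done

\end{document}
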